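# Decentralized sketching of low-rank matrices: a short proof by truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a low-rank matrix from independent Gaussian sketches of its columns. Srinivasa, Lee, Junge and Romberg proved a uniform error bound for least squares under a mixed-norm constraint, using suprema of chaos processes and entropy estimates for tensor products of Banach spaces. We give a short proof that needs no covering numbers or chaining. Truncating the quadratic part of the loss makes it Lipschitz, and then one deviation inequality controls the signal and the noise together. The only probabilistic results we quote are Gaussian concentration and the bound on the expected norm of a Gaussian matrix. The proof gives the full theorem with explicit constants and removes its logarithmic factor.

## 1 Introduction

Vectors that share a low-dimensional subspace can be recovered together even when each one is compressed too heavily to be recovered alone. In the decentralized sketching model of Srinivasa, Lee, Junge and Romberg [1], these vectors are the columns of a matrix $X_0\in\mathbb R^{d_1\times d_2}$, and each column is measured $L$ times:

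$$y_{l,i}=\frac1{\sqrt L}\langle b_{l,i},X_0e_i\rangle+z_{l,i},\qquad l=1,\dots,L,\quad i=1,\dots,d_2. \tag{1}$$

Here $e_i$ is the $i$th standard basis vector, and the $b_{l,i}\sim\mathcal N(0,I_{d_1})$ and $z_{l,i}\sim\mathcal N(0,\sigma^2)$ are mutually independent.

The recovery guarantee in [1] is derived from uniform two-sided concentration of the squared measurements. Recovery needs only a lower bound, and in a lower bound a square may be replaced by a smaller Lipschitz function. We show that after this replacement the problem reduces to the spectral norm of one Gaussian matrix.

### 1.1 Mixed-norm-based estimator

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $m_i$ for the $i$th column of a matrix $M$. Following [1], let

$$\|M\|_{1\to2}=\max_i\|m_i\|_2,\qquad \|M\|_{\rm mixed}=\inf_{UV^\top=M}\|U\|_{\rm F}\,\|V^\top\|_{1\to2}.$$

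For $\alpha,R>0$, the model set is

$$\kappa=\kappa(\alpha,R)=\{M:\ \|M\|_{1\to2}\le\alpha,\ \|M\|_{\rm mixed}\le R\},$$

and the estimator is any

$$\widehat X\in\operatorname*{argmin}_{X\in\kappa}\ \sum_{l,i}\Big(y_{l,i}-\frac1{\sqrt L}\langle b_{l,i},Xe_i\rangle\Big)^2. \tag{2}$$

When $R=\alpha\sqrt r$, the set $\kappa$ contains every rank-$r$ matrix with column norms at most $\alpha$. To see this, let the columns of $U$ be an orthonormal basis of the column space.

### 1.2 Main result

Throughout the paper we set

$$d=d_1+d_2,\qquad \delta=R\sqrt{\frac d{Ld_2}},\qquad p=\exp\Big(-\frac{R^2d}{2\alpha^2}\Big).$$

**Theorem 1** *Let $L\ge1$ and $\sigma\ge0$. With probability at least $1-2p$, simultaneously for all $X_0\in\kappa(\alpha,R)$ and all solutions $\widehat X$ of (2),*

$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{d_2}\le128\,(\alpha+\sigma\sqrt L)\,\delta. \tag{3}$$

*In particular, on the same event, if $R\le\alpha\sqrt r$ and $X_0\neq0$, then*

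$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{\|X_0\|_{\rm F}^2}\le256\cdot\frac{\alpha^2}{\|X_0\|_{\rm F}^2/d_2}\cdot\max\Big(1,\frac{\sigma\sqrt L}\alpha\Big)\cdot\sqrt{\frac{r(d_1+d_2)}{Ld_2}}. \tag{4}$$

This compares with Theorem 1 of [1] as follows.

- The bound there is (4) with a constant $c_1$ and an extra factor $\log^6d$ under the square root. It holds with probability at least $1-2\exp(-c_2R^2d/\alpha^2)$. Since $d\ge2$, it follows from ours with $c_1=256/\log^32$ and $c_2=1/2$.
- The measurement model, the estimator and the uniformity over $\kappa$ are the same. The assumption $L\le d_1$ is not needed.
- At low noise, the term $\alpha$ in (3) can be improved to $\delta$. This refinement is in the supplementary material and plays no part in the proof of Theorem 1.

### 1.3 Related work

We know of two earlier analyses of (2). The original one [1] bounds the quadratic term by the chaos inequality of Krahmer, Mendelson and Rauhut [3]. It treats the noise separately, using Gaussian concentration, a Gaussian–Rademacher comparison and Dudley's inequality. Both parts need an entropy integral for $\kappa$, which comes from Maurey's empirical method and an embedding of Euclidean space into $\ell_1$. The later paper [2] by the same authors reduces the power of the logarithm and also rests on entropy estimates for tensor products. Of these tools we keep only Gaussian concentration.

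The techniques we use are classical. We start from the optimality inequality, as in [1] and in the analysis of max-norm matrix completion by Cai and Zhou [4]. Bounding a quadratic process from below through a Lipschitz minorant is familiar from the small-ball method of Koltchinskii and Mendelson [5]. Lemma 2 follows the scheme of Plan and Vershynin [6, Lemma 2.1], who combine contraction and Gaussian concentration for an unstructured Gaussian matrix. Lemma 3 is the standard symmetrization and contraction argument [7, Lemma 6.3 and Theorem 4.12], which we prove in a single step.

The closest arguments for column-wise data come from multi-task learning. Maurer [8] bounds the Rademacher complexity of predictors that share a factor of bounded Frobenius norm. Maurer and Pontil [9] reduce a nuclear-norm class to the spectral norm of a random matrix. They assume bounded inputs and a bounded Lipschitz loss, so their theorem does not cover (2). Boursier, Konobeev and Flammarion [10] treat the squared loss by covering arguments, for a different estimator and with a different rate.

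Our contribution is to combine truncation with the behavior of the mixed-norm under column scaling (Lemma 1). This lets the unbounded noise be absorbed into the Lipschitz constants, because only the Euclidean norm of those constants enters the bound.

## 2 Properties of the mixed-norm

We need just two properties of $\kappa$.

**Lemma 1** *(a) If $X,X'\in\kappa$, then $(X-X')/2\in\kappa$.*

*(b) If $M\in\kappa$ and $W\in\mathbb R^{d_2\times d_2}$ is diagonal, then*

$$\|MW\|_{\rm F}\le\alpha\|W\|_{\rm F}\qquad\text{and}\qquad\|MW\|_*\le R\|W\|_{\rm F}.$$

*Proof.* (a) The column bound is the triangle inequality. Given $\varepsilon>0$, write $X=UV^\top$ and $X'=U'V'^\top$, where $\|U\|_{\rm F},\|U'\|_{\rm F}\le R+\varepsilon$ and the rows of $V,V'$ have norm at most $1$. Then $[U,\,-U']/\sqrt2$ and $[V,\,V']/\sqrt2$ factor $(X-X')/2$ and obey the same bounds.

(b) Every matrix $Y$ with $d_2$ columns satisfies $\|YW\|_{\rm F}\le\|Y\|_{1\to2}\|W\|_{\rm F}$, which gives the first bound. If $M=UV^\top$, then

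$$\|MW\|_*\le\|U\|_{\rm F}\|V^\top W\|_{\rm F}\le\|U\|_{\rm F}\|V^\top\|_{1\to2}\|W\|_{\rm F}.$$

Take the infimum over factorizations. ∎

## 3 Proof of the main result

We quote two textbook facts.

**(G1)** If $g$ is a standard Gaussian vector and $F$ is $K$-Lipschitz, then $\mathrm P\{F(g)>\mathrm EF(g)+Kt\}\le e^{-t^2/2}$ for all $t\geq0$ [11, Theorem 5.6].

**(G2)** A $d_1\times d_2$ matrix $G$ with independent $\mathcal N(0,1)$ entries satisfies $\mathrm E\|G\|\le\sqrt{d_1}+\sqrt{d_2}\le\sqrt{2d}$ [12, Theorem 7.3.1].

The left side of (3) never exceeds $4\alpha^2$. We may therefore assume $\delta\le\alpha$, that is, $Ld_2\ge R^2d/\alpha^2$. By (G1) for the Euclidean norm, the noise vector $z=(z_{l,i})$ satisfies

$$\|z\|_2\le2\sigma\sqrt{Ld_2} \tag{5}$$

except with probability at most $e^{-Ld_2/2}\le p$.

Let $M=(\widehat X-X_0)/2$, which lies in $\kappa$ by Lemma 1(a). The residuals of $X_0$ are $z_{l,i}$, and those of $\widehat X$ are $z_{l,i}-2\langle b_{l,i},m_i\rangle/\sqrt L$. Since $\widehat X$ fits the data at least as well as $X_0$, expanding the squares gives

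$$\sum_{l,i}\Big(\langle b_{l,i},m_i\rangle^2-\sqrt L\,z_{l,i}\langle b_{l,i},m_i\rangle\Big)\le0. \tag{6}$$

It remains to show that every $M\in\kappa$ satisfying (6) is small. This statement does not involve $X_0$, so the resulting bound is uniform.

### 3.1 Lower bound on Lipschitz sums

**Lemma 2** *Let $\phi_{l,i}:\mathbb R\to\mathbb R$ be fixed $w_{l,i}$-Lipschitz functions, and let $W$ be diagonal with $W_{ii}=(\sum_lw_{l,i}^2)^{1/2}$. Let $\mathcal T\subset\mathbb R^{d_1\times d_2}$ be a nonempty bounded set on which*

$$\|MW\|_{\rm F}\le\lambda\alpha\qquad\text{and}\qquad\|MW\|_*\le\lambda R.$$

*Then, with probability at least $1-p$,*

$$F:=\sup_{M\in\mathcal T}\sum_{l,i}\Big(\mathrm E\,\phi_{l,i}(\langle b_{l,i},m_i\rangle)-\phi_{l,i}(\langle b_{l,i},m_i\rangle)\Big)\le4\lambda R\sqrt d .$$

*Proof.* Replacing the $(l,i)$ summand by $2w_{l,i}\langle b_{l,i},m_i\rangle$ cannot decrease the expected supremum. This is Lemma 3 below, applied with the other vectors held fixed and with $h$ equal to the sum of the other summands. Make this replacement for each $(l,i)$ in turn.

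The vectors $\sum_lw_{l,i}b_{l,i}\sim\mathcal N(0,W_{ii}^2I_{d_1})$ are independent, so they are jointly distributed as the columns of $GW$. By trace duality and (G2),

$$\mathrm EF\le2\,\mathrm E\sup_{M\in\mathcal T}\langle G,MW\rangle\le2\lambda R\,\mathrm E\|G\|\le3\lambda R\sqrt d .$$

Next, changing the vectors $(b_{l,i})$ to $(b'_{l,i})$ changes $F$ by at most

$$\sup_{M\in\mathcal T}\sum_{l,i}w_{l,i}\|m_i\|_2\,\|b_{l,i}-b'_{l,i}\|_2\le\sup_{M\in\mathcal T}\|MW\|_{\rm F}\Big(\sum_{l,i}\|b_{l,i}-b'_{l,i}\|_2^2\Big)^{1/2}.$$

Thus $F$ is $\lambda\alpha$-Lipschitz. Apply (G1) with $t=R\sqrt d/\alpha$. ∎

### 3.2 Truncation of the left-hand side of (6)

Condition on a noise vector satisfying (5). This does not change the distribution of the $b_{l,i}$. Define

$$\phi_{l,i}(s)=\min(s^2,\alpha^2)-\sqrt L\,z_{l,i}\,s,$$

which is Lipschitz with constant $w_{l,i}=2\alpha+\sqrt L\,|z_{l,i}|$. By Lemma 1(b), Lemma 2 applies to $\mathcal T=\kappa$ with

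$$\lambda=\|W\|_{\rm F}\le2\alpha\sqrt{Ld_2}+\sqrt L\,\|z\|_2\le2\sqrt{Ld_2}\,(\alpha+\sigma\sqrt L).$$

For each fixed $M\in\kappa$ we have $\|m_i\|_2\le\alpha$. Hence, with $g\sim\mathcal N(0,1)$,

$$\mathrm E\,\phi_{l,i}(\langle b_{l,i},m_i\rangle)=\mathrm E\min(\|m_i\|_2^2\,g^2,\alpha^2)\ge\|m_i\|_2^2\;\mathrm P\{|g|\ge1\}\ge\tfrac14\|m_i\|_2^2.$$

Lemma 2 now shows that, with conditional probability at least $1-p$,

$$\frac L4\|M\|_{\rm F}^2\le\sum_{l,i}\phi_{l,i}(\langle b_{l,i},m_i\rangle)+4\lambda R\sqrt d\qquad\text{for all }M\in\kappa. \tag{7}$$

For $M=(\widehat X-X_0)/2$, the sum in (7) is at most the sum in (6), so it is nonpositive. Therefore

$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{d_2}=\frac{4\|M\|_{\rm F}^2}{d_2}\le\frac{64\,\lambda R\sqrt d}{Ld_2}\le128\,(\alpha+\sigma\sqrt L)\,\delta.$$

The events (5) and (7) hold together with probability at least $1-2p$, which proves (3). Inequality (4) follows from $R\le\alpha\sqrt r$ and $\alpha+\sigma\sqrt L\le2\alpha\max(1,\sigma\sqrt L/\alpha)$. ∎

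### 3.3 Contraction estimate

It remains to justify the replacement step in Lemma 2.

**Lemma 3** *Let $\mathcal T\subset\mathbb R^{d_1\times d_2}$ be nonempty and bounded, let $h:\mathcal T\to\mathbb R$ be bounded, and let $\phi$ be $w$-Lipschitz. Fix $i$ and put $s_M=\langle b,m_i\rangle$ with $b\sim\mathcal N(0,I_{d_1})$. Then*

$$\mathrm E\sup_{M\in\mathcal T}\big[h(M)+\mathrm E\phi(s_M)-\phi(s_M)\big]\le\mathrm E\sup_{M\in\mathcal T}\big[h(M)+2ws_M\big].$$

*Proof.* Splitting $h$ into two halves, we bound the left side by

$$\begin{aligned}
&\sup_M\Big[\tfrac12h(M)+\mathrm E\phi(s_M)\Big]+\mathrm E\sup_N\Big[\tfrac12h(N)-\phi(s_N)\Big]\\
&\qquad\le\mathrm E\sup_{M,N}\Big[\tfrac12h(M)+\tfrac12h(N)+\phi(s_M)-\phi(s_N)\Big]\\
&\qquad\le\mathrm E\sup_{M,N}\Big[\tfrac12h(M)+\tfrac12h(N)+w|s_M-s_N|\Big]\\
&\qquad=\mathrm E\sup_M\Big[\tfrac12h(M)+ws_M\Big]+\mathrm E\sup_N\Big[\tfrac12h(N)-ws_N\Big].
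\end{aligned}$$

The first inequality is $\sup\mathrm E\le\mathrm E\sup$. In the last step the absolute value can be dropped because $M$ and $N$ may be exchanged. Since $b$ and $-b$ have the same distribution, the final two terms are equal, and their sum is the claimed bound. ∎

## 4 Discussion

The proof gives each constraint in $\kappa$ a distinct role. The mixed-norm bounds the mean of the deviation $F$. The column norm bounds its fluctuations, and it ensures that truncation at $\alpha$ retains a fixed fraction of each column's energy. The two-sided embedding of $\kappa$ in [1, Lemma 2] is of independent interest. We do not reprove it, since the recovery theorem neither asserts nor needs it.

## Supplementary material: a sharper bound at low noise

Applying Lemma 2 twice improves the noiseless error in (3) from order $\alpha\delta$ to order $\delta^2$.

**Theorem 2** *With probability at least $1-3p$, simultaneously for all $X_0\in\kappa(\alpha,R)$ and all solutions $\widehat X$ of (2),*

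$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{d_2}\le64\pi\,(\delta+\sigma\sqrt L)\,\delta.$$

*Proof.* As before we may assume $\delta\le\alpha$, so (5) fails with probability at most $p$. For $M\in\kappa$ put $S(M)=(\sum_{l,i}\langle b_{l,i},m_i\rangle^2)^{1/2}$.

First apply Lemma 2 with $\phi_{l,i}(s)=|s|$ to the set

$$\mathcal T=\{MD:\ M\in\kappa,\ D\text{ diagonal},\ \|D\|_{\rm F}\le1\}.$$

Here $W=\sqrt L\,I$, and Lemma 1(b) allows $\lambda=\sqrt L$. For nonzero $M\in\kappa$, choose $D_{ii}=\|m_i\|_2/\|M\|_{\rm F}$. By $\mathrm E|g|=\sqrt{2/\pi}$ and the Cauchy–Schwarz inequality, with probability at least $1-p$ every such $M$ satisfies

$$\sqrt{2/\pi}\,L\|M\|_{\rm F}-4R\sqrt{Ld}\le\sum_{l,i}D_{ii}|\langle b_{l,i},m_i\rangle|\le\sqrt L\,S(M). \tag{8}$$

Next, conditionally on $z$, apply Lemma 2 to $\mathcal T=\kappa$ with $\phi_{l,i}(s)=-z_{l,i}s$ and $\lambda=\|z\|_2$. With probability at least $1-p$, every $M\in\kappa$ satisfying (6) obeys

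$$S(M)^2\le\sqrt L\sum_{l,i}z_{l,i}\langle b_{l,i},m_i\rangle\le4\sqrt L\,\|z\|_2\,R\sqrt d. \tag{9}$$

Suppose that (5), (8) and (9) all hold, and let $M=(\widehat X-X_0)/2$. Since $R\sqrt d=\delta\sqrt{Ld_2}$,

$$\frac2\pi L\|M\|_{\rm F}^2\le2S(M)^2+32R^2d\le Ld_2\big(16\,\sigma\sqrt L\,\delta+32\,\delta^2\big).$$

Multiplying by $2\pi/(Ld_2)$ proves the theorem. ∎
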